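# Near Neighbor Search Beyond p-Stable Distributions: Tight Cell-Probe Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many adaptive memory accesses are needed for approximate near neighbor search under the $l_p$ norm for $2<p\le\infty$, the range in which $p$-stable distributions do not exist. Let $\theta=1-2/p$. With polynomial space and $r$ probes, each able to return a whole point, the best approximation factor for $n$ points in dimension $d$ is
$$d^{\,e_r},\qquad e_r=\frac{1}{2(\theta^{-1}+\theta^{-2}+\dots+\theta^{-r})},$$
up to factors polylogarithmic in $n$. This holds as long as $(d\log n)^{O(r)}\le n$.

The lower bound is unconditional and covers all randomized data structures. The upper bound is a simple hashing scheme with near-linear space. For $p\le 2$, in contrast, one probe is known to give any constant factor $c>1$.

We also prove a converse to $p$-stable hashing that holds for every norm. Among data-independent structures with polynomial space and polylogarithmically many probes, embedding into $l_1$ and hashing with Cauchy projections gives the best approximation, up to polylogarithmic factors. Data-independent hashing schemes that do better must examine $n^{1-o(1)}$ buckets or points.

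## 1. INTRODUCTION

In similarity search we preprocess $n$ objects, represented by vectors in $\Re^d$, so that an object close to a given query can be found quickly. Known exact methods scale badly with $d$, so one usually settles for approximation. The basic task is then to distinguish queries that have a data point within distance $R$ from queries that have none within distance $cR$.

For the $l_p$ norms with $p\le2$, this task is solved by locality-sensitive hashing (LSH) [13]. The scheme of Datar, Immorlica, Indyk and Mirrokni [10] projects a point on random $p$-stable directions and uses the rounded projections as a memory address. The addresses are computed from the query alone, and structures with this property are called *data-independent* [2]. If polynomial space is allowed, a single memory access suffices for any constant $c>1$ [12, 13, 16].

Stable distributions end at $p=2$. Efficient algorithms for $p>2$ are known [5, 7, 11, 15], but they are adaptive: the query learns something about the data, decides where to look next, and repeats. It is natural to ask whether this is necessary, and if so, how many steps it takes. One can also ask whether any norm has a good data-independent structure for a reason other than stable projections.

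In this paper we answer these questions in the cell-probe model, where only memory accesses are counted. Our results are as follows.

- For $2<p\le\infty$ and every $r$, we give a hashing scheme with $O(r^2n)$ cells that reads $r$ data points and has approximation $O(r^2\log n\log d)\cdot d^{e_r}$ (Theorem 1).

- No data structure with polynomial space has a better exponent, even with polylogarithmically many probes in each of $r$ rounds (Theorem 2). For example, take $d=2^{\sqrt{\log n}}$ and $c=\log^4n$. The number of probes needed is $1$ for $p\le2$, it is $\Theta(\log\log n)$ for fixed $2<p<\infty$, and it is $\Theta(\sqrt{\log n}/\log\log n)$ for $p=\infty$. In the middle case our bounds agree up to an additive constant.

- For every norm, the best approximation of a data-independent structure with polynomial space and polylogarithmically many probes equals the distortion of the norm in $L_1$, up to polylogarithmic factors (Theorem 3). Below that threshold, data-independent hashing is essentially no faster than a linear scan (Theorem 4).

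The closest earlier lower bounds are of three kinds. For $l_\infty$, the bounds of [1, 14] (see also [21]) give $(\log d)^{\Omega(1/c)}$ probes at polynomial space, in their range of parameters. They become trivial when $c$ exceeds $\log\log d$. For finite $p>2$ and constant $c>1$, we know of no earlier superconstant bound for polynomial space and cells that can hold a point.

Second, Chakrabarti and Regev [9] found the probe complexity of approximate *nearest* neighbor search in Hamming space, and Liu, Pan and Yin [18] studied its dependence on the number of rounds. The difficulty there lies in finding the distance scale. Here the scale is given, and the difficulty comes from the norm. Like these papers, we use round elimination [19, 23].

Third, comparing two vectors in $l_p$, $p>2$, needs much communication, because one large coordinate can hide among many small ones [8, 22]. Andoni, Krauthgamer and Razenshteyn [3] showed that every norm with short sketches embeds well into $l_1$. These results say nothing once a cell can hold a point, since one probe then compares two vectors exactly. We borrow the hiding idea and the use of Hellinger distance from this line of work, and apply them to the addresses alone.

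Our algorithm takes from Bartal and Gottlieb [7] (see also [15]) the idea of recentering at the last point found and then mapping into $l_2$. Their recursion has exponent $\theta^r/2$ after $r$ steps. This exceeds $e_r$ for all $r\ge2$, and it does not decrease with $r$ when $p=\infty$.

### 1.1 Notations and problem definitions

Let $X=(\Re^d,\|\cdot\|)$ be a normed space, where $2\le d\le n$. We choose the basis so that $\|x\|_\infty\le\|x\|\le\|x\|_1$. This is possible by Auerbach's lemma, and the usual basis of $l_p^d$ qualifies.

We scale so that $R=1$. In the *$c$-NN problem*, $c\ge1$, the data set $P$ has at most $n$ points. The answer to a query $q$ must be YES if some point of $P$ is within distance $1$ of $q$, and NO if none is within distance $c$. Our lower bounds therefore also apply to reporting a near point.

Input coordinates are multiples of $1/(4d)$ bounded by a sufficiently large fixed power of $n$. Thus a point takes $O(d\log n)$ bits. We describe hard instances with real coordinates, near distance at most $1/2$, and far distances above $2c$. Rounding moves a point by at most $1/4$, so it preserves the answer, and we leave it implicit.

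For $2<p\le\infty$ we put
$$\theta=1-\frac2p,\qquad \Sigma_r=\sum_{j=1}^r\theta^{-j},\qquad e_r=\frac1{2\Sigma_r}.$$
We write $c_1(X)$ for the least distortion of a linear embedding of $X$ into $L_1$. The symbol $\log$ has base 2. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats, and $\mathrm{TV}$ is total variation distance.

## 2. CELL PROBES AND HASHING

DEFINITION 1. *An $(r,t,S,w)$-structure stores $P$ in $S\ge2$ cells of $w$ bits. It answers a query in $r$ rounds, reading $t$ cells in each. Addresses may depend on the query and on the cells read in earlier rounds. Preprocessing and query share a random string, and computation is free. For every $P$ and $q$, the answer must be correct with probability at least $2/3$.*

Data-independent structures are those with $r=1$. A fully adaptive structure with $r$ probes has $t=1$.

We will use the "single shot" version of the scheme in [10]. Let
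$$g(x)=\big(\lfloor(\langle a_l,x\rangle+b_l)/W\rfloor\big)_{l=1}^k,$$
where the $a_l$ are standard Gaussian vectors, the $b_l$ are uniform in $[0,W]$, and all are independent.

LEMMA 1. *If $\|x-y\|_2\le1$ then $\Pr[g(x)\ne g(y)]\le k/W$. If $\|x-y\|_2>2W$ then $\Pr[g(x)=g(y)]\le2^{-k}$.*

**Proof:** One coordinate of $g$ separates $x$ and $y$ with probability at most $E|\langle a_l,x-y\rangle|/W\le\|x-y\|_2/W$. It can agree on them only if $|\langle a_l,x-y\rangle|<W$. In the second case this has probability less than $1/2$. ∎

## 3. OUR HASHING SCHEME

THEOREM 1. *Let $2<p\le\infty$ and $1\le r\le n$. The $c$-NN problem in $l_p^d$ can be solved with $r$ probes into $O(r^2n)$ cells, each holding one data point, for*
$$c=O(r^2\log n\log d)\cdot d^{e_r}.$$
*The implied constant is absolute. A YES answer comes with a point within distance $c$.*

The $l_2$ and $l_p$ norms are close on sparse vectors. Each probe will supply new centers, relative to which the query has fewer large coordinates than before. This makes the next Euclidean hash more accurate.

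### 3.1 The data structure

Let $\mathrm{soft}_\tau$ replace each coordinate $z$ of a vector by $\mathrm{sign}(z)\max(|z|-\tau,0)$. This map is 1-Lipschitz in each coordinate and changes each coordinate by at most $\tau$. Set
$$k=\lceil\log(20rn)\rceil,\quad W=20rk,\quad h=\lceil\log d\rceil,\quad K=(2W+1)\sqrt{2(h+1)}.$$
For $i=0,\dots,h$, define thresholds and sparsity bounds by
$$\tau_i=2^{1-i}Kd^{e_r},\qquad s_{i,0}=d,\qquad s_{i,j}=(K/\tau_i)^2\,s_{i,j-1}^{\theta}.$$
Let $g_1,\dots,g_r$ be independent hash functions as in Lemma 1, defined on $\Re^{d(h+1)}$.

We build a tree of depth $r$. Each node has a set of data points and centers $m_0,\dots,m_h\in\Re^d$. The root has all of $P$, and its centers are $0$. At a node of depth $j-1$, define
$$\Phi_i(y)=\mathrm{soft}_{(j-1)\tau_i}(y-m_i),\qquad \Phi(y)=\left(\frac{\Phi_i(y)}{\sqrt{2(h+1)\,s_{i,j-1}^\theta}}\right)_{i=0}^h.$$
Partition the points of the node according to $g_j(\Phi(\cdot))$. Each nonempty part becomes a child. The child chooses any one of its points $x$ as its *representative*, and its centers are $m_i+\Phi_i(x)$.

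There are at most $n$ nodes of depth $j$, each named by a sequence of $j$ hash values. We store their representatives in a table of $20rn$ cells, addressed by a random hash of the name. When names collide, we keep an arbitrary one.

The query starts with the centers $0$. In round $j$ it computes $g_j(\Phi(q))$, reads the representative $x$ at the resulting address, and updates the centers by the rule above. If it meets an empty cell, it answers NO. After round $r$ it answers YES exactly when $\|q-x\|_p\le c$. The work is $O(rd\log d\log n)$ arithmetic operations, plus the $r$ lookups.

### 3.2 Analysis

A YES answer is always correct. So suppose that $v\in P$ and $\|q-v\|_p\le1$. We maintain the following invariant at the start of round $j$:

> The query is at the node containing $v$. For every $i$, each of $\Phi_i(q)$ and $\Phi_i(v)$ has at most $s_{i,j-1}$ nonzero coordinates.

This is trivial for $j=1$. Given the invariant, Hölder's inequality yields
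$$\|\Phi_i(q)-\Phi_i(v)\|_2^2\le(2s_{i,j-1})^\theta\|q-v\|_p^2\le2s_{i,j-1}^\theta .$$
Hence $\|\Phi(q)-\Phi(v)\|_2\le1$. The map $\Phi$ is independent of $g_j$, so each of the following events has probability at most $1/(20r)$:

1. $g_j$ separates $\Phi(q)$ from $\Phi(v)$.
2. Some point $x$ of the node with $\|\Phi(q)-\Phi(x)\|_2>2W$ collides with $q$.
3. The child containing $v$ shares its cell with another node.

Suppose none of them occurs. Then the query reads the representative $x$ of the child containing $v$, and $\|\Phi(y)-\Phi(x)\|_2\le2W+1$ for $y\in\{q,v\}$. Therefore
$$\|\Phi_i(y)-\Phi_i(x)\|_2^2\le K^2s_{i,j-1}^\theta=\tau_i^2s_{i,j}.\tag{1}$$
Now write
$$y-\big(m_i+\Phi_i(x)\big)=\big[y-m_i-\Phi_i(y)\big]+\big[\Phi_i(y)-\Phi_i(x)\big].$$
The first bracket has $l_\infty$ norm at most $(j-1)\tau_i$. By (1), at most $s_{i,j}$ coordinates of the second exceed $\tau_i$ in absolute value. This proves the invariant for round $j+1$. All $r$ rounds succeed with probability at least $0.85$.

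In the last round, $q-x$ differs from $\Phi_i(q)-\Phi_i(x)$ by at most $2(r-1)\tau_i$ in each coordinate. By (1), at most $s_{i,r}$ coordinates of $q-x$ exceed $2r\tau_i$ in absolute value.

Let $G=1+\theta+\dots+\theta^{r-1}$. Then $2Ge_r=\theta^r$ and $2G\le p$. Solving the recurrence gives
$$s_{i,r}=(K/\tau_i)^{2G}d^{\theta^r}=2^{2G(i-1)}.$$
Since $s_{0,r}<1$, we get $\|q-x\|_\infty\le\Delta$, where $\Delta=4rKd^{e_r}$. This settles $p=\infty$.

Let $p$ be finite. For $1\le i\le h$, at most $2^{p(i-1)}$ coordinates have absolute value in $(2^{-i}\Delta,2^{1-i}\Delta]$. They contribute at most $\Delta^p$ to $\|q-x\|_p^p$. The remaining coordinates are at most $\Delta/d$, and they also contribute at most $\Delta^p$. Thus
$$\|q-x\|_p\le(h+1)^{1/p}\Delta=O(r^2\log n\log d)\cdot d^{e_r},$$
which proves Theorem 1. ∎

## 4. OPTIMALITY OF THE EXPONENT $e_r$

THEOREM 2. *There is an absolute constant $C$ with the following property. Let $2<p\le\infty$, and suppose that an $(r,t,S,w)$-structure solves $c$-NN in $l_p^d$, where $(Cr^2tw)^r\le n$. Then*
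$$c\ \ge\ \frac{d^{e_r}}{Cr^2\log n\,\sqrt{t\log S}}.$$

The hard query consists of many Gaussian blocks. In all blocks but one, the data points agree with each other and are slightly noisy copies of the query. The remaining block contains a smaller instance. The query does not know which block this is, and we show that its first round is therefore wasted.

### 4.1 Removing a message

An *instance* is a random triple $(x,y,\beta)$. Alice sees $x$ and Bob sees $y$. They exchange messages, and Alice then guesses the bit $\beta$.

A data structure gives a protocol in which Alice holds the query and Bob holds the table. In each of $r$ rounds, Alice sends $a=t\lceil\log S\rceil$ bits and Bob replies with $b=tw$ bits. For a fixed instance, all coins can be fixed without lowering the success probability.

The next two lemmas are standard round elimination [19, 23], in the form we need.

LEMMA 2. *Let $(x',y',\beta)$ be an instance, and let $U$ be independent of it. Suppose $x$ is generated from $(x',U)$ with fresh randomness, and $y$ is a function of $(y',U)$. Consider a deterministic protocol for $(x,y,\beta)$ whose first message $M$ is sent by Alice. Assume there are distributions $\pi_U$, depending only on $U$, such that*
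$$E\ \mathrm{TV}\big(\mathrm{law}(M\mid x',U),\ \pi_U\big)\le\epsilon.$$
*Then $(x',y',\beta)$ has a deterministic protocol that omits the first message, keeps the lengths of the others, and loses at most $\epsilon$ in success probability. One may take $\epsilon=\sqrt{I(M;x'\mid U)/2}$. The same holds with the roles of the two inputs exchanged and Bob speaking first.*

**Proof:** The players sample $U$ and $M\sim\pi_U$ with public coins. Alice samples $x$ from its conditional law given $(x',U,M)$, or arbitrarily if $M$ has conditional probability zero. Bob computes $y$. They then continue the original protocol.

The resulting joint law of $(x',y',\beta,U,M,x)$ is within total variation $\epsilon$ of the true one. It remains to fix the coins. For the stated value of $\epsilon$, take $\pi_U=\mathrm{law}(M\mid U)$ and apply Pinsker's and Jensen's inequalities. ∎

Given an instance $\mu$, define $\mu^{(N)}$ as follows. Draw $N$ independent samples $(x_i,y_i,\beta_i)$ from $\mu$, and a uniform index $i^*$. Alice gets $x_{i^*}$, Bob gets $(y_1,\dots,y_N)$, and the target bit is $\beta_{i^*}$.

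LEMMA 3. *A deterministic protocol for $\mu^{(N)}$ that begins with $b$ bits from Bob gives a protocol for $\mu$ without that message, at a loss of at most $\sqrt{b/(2N)}$.*

**Proof:** The $y_i$ are independent, so $\sum_iI(M;y_i)\le H(M)\le b$. Apply Lemma 2 with $U=i^*$. ∎

For Alice's messages we use the decay of entropy under Gaussian noise. This is a standard consequence of the Gaussian logarithmic Sobolev inequality [6, Chapter 5]. Let $\gamma$ be the standard Gaussian measure in any dimension, let $G\sim\gamma$ be independent of $V$, and let $0\le\alpha\le1$. Then
$$\mathrm{KL}\big(\mathrm{law}(\alpha V+\sqrt{1-\alpha^2}\,G)\,\|\,\gamma\big)\le\alpha^2\,\mathrm{KL}\big(\mathrm{law}(V)\,\|\,\gamma\big).\tag{2}$$
We call $(Q,Z)$ an *$\alpha$-correlated pair* if $Q\sim\gamma$ and $Z=\alpha Q+\sqrt{1-\alpha^2}\,G$, with $G\sim\gamma$ independent of $Q$.

LEMMA 4. *Let $(Q_j,Z_j)$, $j=1,\dots,B$, be independent $\alpha$-correlated pairs, $0\le\alpha<1$. Let $M$ be an $a$-bit function of $(Q_1,\dots,Q_B)$. Write $Z_{-j}$ for all the $Z_l$ with $l\ne j$. Then*
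$$\sum_{j=1}^B I(M;Q_j\mid Z_{-j})\le\frac{a}{1-\alpha^2}.$$

**Proof:** Condition on $Z_{-j}$. This does not change the law of $(Q_j,Z_j)$, and the noise in $Z_j$ remains independent of $(M,Q_j)$. Apply (2) to the law of $Q_j$ given $(M,Z_{-j})$, and average. We obtain
$$I(M;Z_j\mid Z_{-j})\le\alpha^2I(M;Q_j\mid Z_{-j}).$$
Let $Z=(Z_1,\dots,Z_B)$. By the chain rule,
$$I(M;Q_j\mid Z_{-j})=I(M;Q_j,Z_j\mid Z_{-j})=I(M;Z_j\mid Z_{-j})+I(M;Q_j\mid Z).$$
Hence $(1-\alpha^2)I(M;Q_j\mid Z_{-j})\le I(M;Q_j\mid Z)$. The $Q_j$ are independent given $Z$, so the right sides sum to at most $H(M\mid Z)\le a$. ∎

### 4.2 The hard distribution

We now prove Theorem 2. We may assume $c\le d$. Set
$$N=10^4r^2b,\quad d_0=\lceil\log(100n)\rceil,\quad \lambda=\sqrt{2\ln(200n)},\quad A=64\cdot10^4\,r^4c^2\lambda^2a.$$
If $C\ge10^4$, then $N^r\le n$.

For $k\ge1$, let $d_k=B_kd_{k-1}$ be the least multiple of $d_{k-1}$ such that $d_k^\theta\ge Ad_{k-1}$. This condition is the same as
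$$B_k\ge A\,d_k^{2/p}.\tag{3}$$
We have $d_k\le(2Ad_{k-1})^{1/\theta}$, and so $d_r\le(2Ad_0)^{\Sigma_r}$.

We will show that $d_r\le d$ is impossible. It follows that $2Ad_0>d^{2e_r}$, which is the claimed bound. So assume $d_r\le d$, and put
$$\sigma_k=\frac{d_k^{-1/p}}{8cr\lambda},\qquad \alpha_k=1-\sigma_k^2/2.$$
For an $\alpha_k$-correlated pair, each coordinate of $Q-Z$ has law $N(0,\sigma_k^2)$.

**The instances.** In the instance $\mu_k$, Alice has a query in $\Re^{d_k}$. Bob has a list of $N^k$ points in $\Re^{d_k}$, each labeled by a bit. One of the points is *planted*, and $\beta$ is its label.

In $\mu_0$, the query is standard Gaussian. Bob's only point equals the query, and its label is an independent fair bit.

To sample $\mu_k$, first sample $\mu_{k-1}^{(N)}$. Call its query $q'$ and concatenate its $N$ lists. The planted point is that of copy $i^*$. Divide $\Re^{d_k}$ into $B_k$ blocks of dimension $d_{k-1}$, and choose a uniform block $j^*$. For each $j\ne j^*$, draw an independent $\alpha_k$-correlated pair $(Q_j,Z_j)$. Then:

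- the query has $q'$ in block $j^*$, and $Q_j$ in each other block $j$;
- each data point has its old coordinates in block $j^*$, and $Z_j$ in each other block $j$.

By induction, the query of $\mu_k$ is standard Gaussian and independent of $j^*$.

**The planted point is near.** In $\mu_r$, the difference between the query and the planted point has $d_0$ zero coordinates. For each $k$, it has $d_k-d_{k-1}$ coordinates of law $N(0,\sigma_k^2)$. With probability at least $0.99$, none of these exceeds $\lambda$ standard deviations. The $l_p$ distance is then at most
$$\lambda\sum_{k=1}^r\sigma_kd_k^{1/p}=\frac1{8c}.$$

**The other points are far.** In $\mu_{k-1}^{(N)}$, the points of the copies $i\ne i^*$ are independent of $q'$. The vector $q'$ is standard Gaussian in dimension at least $d_0$. So each such point is within $l_\infty$ distance $1/2$ of $q'$ with probability at most $2^{-d_0}$.

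Adding blocks cannot decrease a distance, and every non-planted point of $\mu_r$ arises in this way at some level $k$. Hence, with probability at least $0.99$, all of them are at $l_p$ distance more than $1/2$ from the query.

**The protocol.** The players multiply their vectors by $4c$ and append $d-d_r$ zeros. With probability at least $0.99$, all coordinates lie in the allowed range. Bob builds the data structure on the points labeled $1$, and Alice guesses $1$ when the answer is YES. The near distance is now at most $1/2$ and the far distances exceed $2c$. So we have an $r$-round protocol for $\mu_r$ with success probability at least $2/3-0.03$.

**Eliminating the rounds.** Consider a deterministic $k$-round protocol for $\mu_k$, with first message $M$. Let $U=(j^*,Z_{-j^*})$. It is independent of the underlying sample of $\mu_{k-1}^{(N)}$. Bob's input is a function of his old input and $U$. Alice's input is generated from $(q',U)$ by sampling each $Q_j$ given $Z_j$.

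By Lemma 4, the inequality $1-\alpha_k^2\ge\sigma_k^2/2$, and (3),
$$I(M;q'\mid U)\le\frac{2a}{B_k\sigma_k^2}=\frac{128\,ac^2r^2\lambda^2d_k^{2/p}}{B_k}\le\frac{2\cdot10^{-4}}{r^2}.$$
Lemma 2 removes $M$ at a loss of at most $0.01/r$. This leaves a protocol for $\mu_{k-1}^{(N)}$ in which Bob speaks first. Lemma 3 removes his message at a loss of at most $0.01/r$. We now have a $(k-1)$-round protocol for $\mu_{k-1}$.

After $r$ such steps, Alice guesses the label in $\mu_0$ with no communication and with probability at least $2/3-0.05>1/2$. But the label is a fair bit independent of her input. This contradiction proves Theorem 2. ∎

### 4.3 The trade-off in special cases

The first few exponents are shown below.

| | $r=1$ | $r=2$ | $r=3$ | general $r$ |
|---|---|---|---|---|
| $p=3$ | $1/6$ | $1/24$ | $1/78$ | $1/(3^{r+1}-3)$ |
| $p=4$ | $1/4$ | $1/12$ | $1/28$ | $1/(2^{r+2}-4)$ |
| $p=\infty$ | $1/2$ | $1/4$ | $1/6$ | $1/(2r)$ |

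COROLLARY 1. *Fix $p>2$ and $\kappa\ge4$, and let $n$ be large. Let $\log n\le d\le2^{\sqrt{\log n}}$, $c=\log^\kappa n$, and $\ell=\log d/\log\log n$. Allow $n^2\le S\le n^{O(1)}$ cells of $d^{O(1)}$ bits, each large enough for a point. The least number of adaptive probes for $c$-NN in $l_p^d$ is*
$$\frac{\log\ell}{\log(1/\theta)}\pm O(1)\quad\text{if }p<\infty,\qquad\qquad\Theta(\ell)\quad\text{if }p=\infty.$$
*The lower bounds also hold for all smaller $c$.*

**Proof:** We have $d^{e_r}=(\log n)^{\ell/(2\Sigma_r)}$. The least $r$ with $\Sigma_r\ge\ell$ is at most $\lceil\ell\rceil$. For this $r$, Theorem 1 gives approximation $O(\log^3n)$.

Conversely, suppose $r\le\lceil\ell\rceil$ probes suffice. Then $r\log(Cr^2w)=o(\log n)$, so Theorem 2 applies and gives $\Sigma_r=\Omega(\ell)$. Finally, $\Sigma_r=r$ for $p=\infty$, and $\theta^{-r}\le\Sigma_r\le(p/2)\theta^{-r}$ for finite $p$. ∎

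## 5. DATA-INDEPENDENT SEARCH IN ARBITRARY NORMS

The scheme of [10] applies to any norm $X$ after a linear embedding into $l_1$. Use Cauchy vectors in Lemma 1. One coordinate of $g$ then separates points at $l_1$ distance at most $1$ with probability $O(\log W/W)$, and the bound for far points is unchanged. Taking $k=O(\log n)$ and $W=O(\log n\log\log n)$, we solve $c$-NN with one probe, $O(n)$ cells, and
$$c=O\big(c_1(X)\log n\log\log n\big).$$
The next theorem shows that this is nearly optimal for every norm, even when cells can hold many points.

THEOREM 3. *If a $(1,t,S,w)$-structure solves $c$-NN in $X$, and $10^4tw\le n$, then*
$$c_1(X)=O\big(c\cdot t\log S\cdot\log^2n\big).$$

For hashing we obtain a much larger bound on the query cost. The following model extends the list-of-points model of [4] by letting the lists depend arbitrarily on the data.

DEFINITION 2. *A list scheme has $S$ buckets. The set of buckets visited by a query depends only on the query and the random string. Each bucket holds a subset of $P$, chosen in any way. If $q$ has a data point within distance $1$, then with probability at least $2/3$ some visited bucket must hold a point within distance $c$ of $q$. The cost is the maximum, over $P$ and $q$, of the expected number of visited buckets plus the expected number of their entries farther than $c$ from $q$.*

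This covers data-independent LSH, including its multi-probe and asymmetric variants, once bucket names are hashed into a table of polynomial size.

THEOREM 4. *Let $S=n^{O(1)}$, and suppose $c_1(X)/(c\log^2n)\to\infty$. Then every list scheme for $c$-NN in $X$ has cost at least $n^{1-o(1)}$.*

For $p>2$, Khintchine's inequality gives $c_1(l_p^d)=\Omega(d^{1/2-1/p})$. So for fixed $p>2$ and constant $c$, Theorem 4 applies already in polylogarithmic dimension. Data-dependent hashing, on the other hand, achieves constant approximation with query time $n^\epsilon\,\mathrm{poly}(d)$ for every fixed finite $p$ and $\epsilon>0$ [5].

Theorems 3 and 4 are proved in the appendices. Their hard instances are themselves built from the Cauchy distribution.

## 6. CONCLUSIONS

The restriction of $p$-stable hashing to $p\le2$ reflects a real change in the complexity of near neighbor search. Beyond that point adaptivity is necessary, and $e_r$ describes what $r$ rounds of it achieve. For general norms, the power of data-independent search is governed by the distortion in $L_1$.

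The results have some limitations:

- The upper and lower bounds on $c$ differ by powers of $\log n$. They identify the exponent of $d$ only when $d^{e_r}$ is larger than these factors.
- Theorems 2 and 3 count probes, and their bounds are smaller than the time needed to read the query. Only Theorem 4, in its restricted model, bounds the running time beyond that.
- We have not shown that the dependence on $t$ in Theorem 2 is optimal.

## APPENDIX

## A. ONE ROUND IN A GENERAL NORM

We first construct the distribution used for both Theorems 3 and 4. We may assume $c\le c_1(X)$. By John's theorem, $c_1(X)\le\sqrt d$.

We use the following criterion of Lindenstrauss and Pełczyński [17]. One has $c_1(X)\le D$ if and only if, for all finite families $(x_i)$ and $(y_j)$ in $X$,
$$\Big(\forall\omega\in\Re^d:\ \sum_j|\langle\omega,y_j\rangle|\le\sum_i|\langle\omega,x_i\rangle|\Big)\ \Longrightarrow\ \sum_j\|y_j\|\le D\sum_i\|x_i\|.$$
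Let $D=c_1(X)/2$. Take families that violate this implication, normalized so that $\sum_i\|x_i\|=1$. Put $\psi(\omega)=\sum_i|\langle\omega,x_i\rangle|$.

Let $u$ be the random unit vector that equals $y_j/\|y_j\|$ with probability proportional to $\|y_j\|$. Let $\zeta=\Lambda^{-1}\sum_iC_ix_i$, where the $C_i$ are independent standard Cauchy variables and $\Lambda=200(1+\ln(100d))$. Then
$$E|\langle\omega,u\rangle|\le\psi(\omega)/D,\qquad E\,e^{\mathrm i\langle\omega,\zeta\rangle}=e^{-\psi(\omega)/\Lambda}.\tag{4}$$

LEMMA 5. *With probability at least $0.98$, $\|\zeta\|\le1/2$.*

**Proof:** The density of $\|C_ix_i\|$ at $s>0$ is at most $\|x_i\|/s^2$. Split the terms $C_ix_i$ into three groups by their norms.

With probability at least $0.99$, no term has norm above $100$. The terms with norm in $(1/d,100]$ have expected total norm at most $\ln(100d)$.

The terms truncated to norm at most $1/d$ are independent and symmetric, and their expected squared norms sum to at most $1/d$. By John's theorem, there is a Euclidean norm with $\|x\|\le|x|\le\sqrt d\,\|x\|$. So the sum of these terms has expected squared norm at most $1$.

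Markov's inequality, applied to the last two groups together, finishes the proof. ∎

Given $k=O(\log n)$, let $u_1,\dots,u_k$ be independent copies of $u$. For $\varepsilon\in\{\pm1\}^k$, put
$$v(\varepsilon)=3c\sum_{l=1}^k\varepsilon_lu_l.$$
Let $L=100d(3ck+1)$, and let $m$ be uniform in $[0,L)^d$.

Data points will have the form $m+v(\varepsilon)$. The query will be $m+v(\varepsilon)+\xi$, reduced modulo $L$ in each coordinate. Here the noise $\xi$ is independent of everything else and is distributed as $\delta\zeta$ for some $\delta\in[0,1]$. All coordinates are of size $n^{O(1)}$. Because of the reduction, the addresses are an $L$-periodic function of the unreduced query.

LEMMA 6. *Suppose $D\ge200k^2$. With probability at least $0.96$, all of the following hold:*

1. *The $2^k$ vectors $v(\varepsilon)$ are pairwise at distance at least $3c$.*
2. *$\|\xi\|\le1/2$.*
3. *The reduction modulo $L$ does not change the query.*

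**Proof:** Let $f_l$ be a functional of norm one with $f_l(u_l)=1$, chosen as a function of $u_l$. Since $\psi(f_l)\le1$, (4) gives
$$E\sum_{l\ne l'}|f_l(u_{l'})|\le k^2/D.$$
So this sum is at most $1/2$ with probability at least $0.99$. In that case, $\varepsilon_l\ne\varepsilon'_l$ implies $|f_l(v(\varepsilon)-v(\varepsilon'))|\ge3c(2-1)=3c$. This proves the first claim.

The second claim is Lemma 5. When it holds, every coordinate of $v(\varepsilon)+\xi$ is at most $3ck+1$ in absolute value. The third claim then fails with probability at most $d(3ck+1)/L=0.01$. ∎

**Proof of Theorem 3:** Let $k=\lceil\log(100n)\rceil$, $a=t\lceil\log S\rceil$ and $K=6\cdot10^4a$. It suffices to derive a contradiction from
$$D\ge\max(200k^2,\ 3ckK\Lambda).\tag{5}$$

Let $\mu$ be the instance in which Alice has a uniform $\varepsilon\in\{\pm1\}^k$, and Bob has $\varepsilon$ together with an independent fair bit $\beta$. Take a sample of $\mu^{(n)}$. Bob's data set is $\{m+v(\varepsilon^i):\beta_i=1\}$. Alice's query is
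$$m+v(\varepsilon^{i^*})+\xi_1+\dots+\xi_J\pmod L.$$
Here $J$ is uniform in $\{0,\dots,K-1\}$, and the $\xi_j$ are independent copies of $\zeta/K$. By 1-stability, the total noise is distributed as $(J/K)\zeta$.

With probability at least $0.99$, no other $\varepsilon^i$ equals $\varepsilon^{i^*}$. By Lemma 6, the data structure therefore finds $\beta_{i^*}$ with probability at least $2/3-0.05$. Fix its coins so that this remains true.

Let $F_j(x)$ be the law of Alice's message on the unreduced query $x+\xi_1+\dots+\xi_j$. Let $\xi,\xi'$ be fresh copies of $\zeta/K$. Then $F_{j+1}(x)=E\,F_j(x+\xi)$. By periodicity,
$$E\ \mathrm{KL}\big(F_j(m+\xi)\,\|\,F_{j+1}(m)\big)=E\,H(F_{j+1}(m))-E\,H(F_j(m)).$$
These differences telescope, so their average over $j=0,\dots,K-1$ is at most $a/K$.

Let $\Psi_j(x)=\sqrt{F_j(x)}$, taken entrywise. For any distributions, $\|\sqrt{F}-\sqrt{F'}\|_2^2\le\mathrm{KL}(F\|F')$. Hence
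$$E\|\Psi_J(m+\xi)-\Psi_J(m+\xi')\|_2^2\le2E\|\Psi_J(m+\xi)-\Psi_{J+1}(m)\|_2^2\le2a/K.\tag{6}$$

We now pass from the small shift $\xi-\xi'$ to the large shift $v=v(\varepsilon^{i^*})$. For any fixed $z$, Parseval's identity gives
$$E_m\|\Psi_j(m+z)-\Psi_j(m)\|_2^2=2\sum_{\omega\in(2\pi/L)\mathbb Z^d}\|\widehat\Psi_j(\omega)\|_2^2\,\big(1-\cos\langle\omega,z\rangle\big).$$
Fix $\omega$ and put $s=\psi(\omega)/(K\Lambda)$. By (4) and (5),
$$E(1-\cos\langle\omega,v\rangle)\le\min\Big(2,\frac{3ck\,\psi(\omega)}D\Big)\le\min(2,s)\le3(1-e^{-2s}).$$
The right side equals $3E(1-\cos\langle\omega,\xi-\xi'\rangle)$. So (6) implies
$$E\|\Psi_J(m+v)-\Psi_J(m)\|_2^2\le6a/K=10^{-4}.$$
Since $\mathrm{TV}(F,F')\le\|\sqrt F-\sqrt{F'}\|_2$, we obtain $E\,\mathrm{TV}(F_J(m+v),F_J(m))\le0.01$.

Apply Lemma 2 with $U=(m,J,u_1,\dots,u_k)$ and $\pi_U=F_J(m)$. This removes Alice's message at a loss of at most $0.01$. Since $n\ge10^4tw$, Lemma 3 removes Bob's message at a loss of at most $0.01$. Alice now guesses an independent fair bit with probability at least $2/3-0.07>1/2$, a contradiction. ∎

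## B. LIST SCHEMES

The argument uses the Fourier expansion of buckets under noise, as do the LSH lower bounds for Hamming space in [20]. We show that the probability of visiting a bucket is close to a low-degree polynomial in the sign vector of the planted point. Such a function cannot concentrate on a few data points.

**Proof of Theorem 4:** Let $k=\lfloor\log n\rfloor$, and take
$$P=\{m+v(\varepsilon):\varepsilon\in\{\pm1\}^k\}.$$
The query is $m+v(\varepsilon^*)+\zeta$ modulo $L$, with $\varepsilon^*$ uniform. By hypothesis, $D\ge200k^2$ for large $n$, and
$$\eta:=\frac{3ck\Lambda}{2D}\to0.$$

Let $T$ be the cost of the scheme, and let $\mathcal E$ be the first event of Lemma 6. For a given random string, let $A_s$ be the periodic set of unreduced queries that visit bucket $s$. Define
$$F_s(x)=\Pr_\zeta[x+\zeta\in A_s],\qquad G_s(\varepsilon)=F_s(m+v(\varepsilon)).$$
Let $\bar G_s$ be the average of $G_s$ over $\varepsilon$. It is the conditional probability that the query visits bucket $s$.

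On $\mathcal E$, identify the contents of bucket $s$ with a set $P_s\subseteq\{\pm1\}^k$. This set does not depend on $\varepsilon^*$ or $\zeta$. Also, on $\mathcal E$, at most one data point is within distance $c$ of any query. Therefore
$$E\Big[\mathbf 1_{\mathcal E}\sum_s|P_s|\,\bar G_s\Big]\le T.\tag{7}$$
By Lemma 6, with probability at least $2/3-0.04$ the event $\mathcal E$ holds and a visited bucket contains the planted point. Hence
$$0.6\le E\Big[\mathbf 1_{\mathcal E}\sum_s2^{-k}\sum_{\varepsilon\in P_s}G_s(\varepsilon)\Big].\tag{8}$$

Expand $G_s$ as a multilinear polynomial in $\varepsilon$. For an integer $h\ge1$, let $G_s^{>h}$ be the part of degree above $h$, and let $V=\sum_{i\le h}\binom ki$. Since $G_s\ge0$, every coefficient is at most $\bar G_s$ in absolute value. So $G_s\le V\bar G_s+|G_s^{>h}|$ pointwise. By (7) and (8),
$$0.6\le\frac{VT}{2^k}+\sum_sE\,\|G_s^{>h}\|_2,\tag{9}$$
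where the norm is taken with respect to uniform $\varepsilon$.

It remains to bound the last sum. Let $\phi_l=3c\langle\omega,u_l\rangle$. Then
$$e^{\mathrm i\langle\omega,m+v(\varepsilon)\rangle}=e^{\mathrm i\langle\omega,m\rangle}\prod_{l=1}^k(\cos\phi_l+\mathrm i\,\varepsilon_l\sin\phi_l).$$
Apply Parseval's identity in $\varepsilon$ and in $m$, and then average over the independent $u_l$. This gives
$$E_{m,u}\|G_s^{>h}\|_2^2=\sum_\omega|\widehat F_s(\omega)|^2\,\Pr\big[\mathrm{Bin}(k,\pi_\omega)>h\big],$$
where, by (4),
$$\pi_\omega=E\sin^2\phi_1\le\frac{3c\,\psi(\omega)}D.$$

Put $z=2\psi(\omega)/\Lambda$. By (4), $|\widehat F_s(\omega)|^2=|\widehat{\mathbf 1}_{A_s}(\omega)|^2e^{-z}$. Since $k\pi_\omega\le\eta z$, we also have
$$\Pr\big[\mathrm{Bin}(k,\pi_\omega)>h\big]\le\frac{(\eta z)^h}{h!}\le\eta^he^{z}.$$
Finally, $\sum_\omega|\widehat{\mathbf 1}_{A_s}(\omega)|^2\le1$. So $E\|G_s^{>h}\|_2^2\le\eta^h$, and the last sum in (9) is at most $S\eta^{h/2}$.

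Choose $h=\lceil2\ln(10S)/\ln(1/\eta)\rceil$, so that $S\eta^{h/2}\le0.1$. Since $S=n^{O(1)}$ and $\eta\to0$, we have $h=o(k)$, and thus $V=n^{o(1)}$. Now (9) gives $T\ge2^{k-1}/V=n^{1-o(1)}$. ∎
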